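# How Many Covariates Can Cox's Broken Adaptive Ridge Select? A Sharp Ceiling and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle theory of the Cox broken adaptive ridge (CoxBAR) estimator was developed for $o(n^{1/4})$ covariates. We determine the largest number of true signals that the method can accommodate. For every right-censored data set with time-fixed covariates, $n$ subjects and $d\ge1$ events, CoxBAR with penalty $\lambda$ selects fewer than
$$\frac d\lambda\Big\{1+W\Big(\frac{n-d}{ed}\Big)\Big\}$$
covariates, where $W$ is Lambert's function. The bound holds at any signal strength, and its constant is asymptotically best possible at every event rate. For uncensored standard Gaussian designs with $o(n)$ covariates, $q\gg\ln n$ signals of a fixed common size and the default tuning $\lambda=\ln n$, there is a phase transition at $\lambda q/n=1$. Below it the true model is recovered exactly, and all coefficients are shrunk by one explicit factor. Above it almost every signal is discarded, although the initial ridge estimator is uniformly consistent. Finally, for any time-fixed design with $q=o(n/\ln^3n)$, equivalence in likelihood to the oracle fit requires $\lambda q=o(\sqrt n)$. This condition is also sharp.

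## 1. Introduction

Large medical databases make it possible to fit survival models with hundreds or thousands of real predictors. For such data, Kawaguchi, Suchard, Liu and Li (2017) proposed the CoxBAR estimator, the limit of a sequence of reweighted Cox ridge regressions. It is designed to imitate $L_0$-penalized regression, and its penalty is fixed in advance, for example at the BIC value $\lambda=\ln n$. Their theorem gives selection consistency and oracle estimation when the number $p$ of covariates satisfies $p^4/n\to0$. They observed good performance well outside this range and asked for weaker conditions. Since their condition also restricts the number $q$ of true signals, one may ask how large $q$ could be in any improved theorem.

Reweighted ridge regression was studied by Gorodnitsky and Rao (1997) in signal processing, and by Frommlet and Nuel (2016) and Dai et al. (2018) for variable selection. It has since been adapted to interval censoring (Zhao et al., 2020) and competing risks (Kawaguchi et al., 2021). Cubadda, Margaritella and Prifti (2026) bound the error and the selected model size of its least squares version in approximately sparse autoregressions with more regressors than observations. For the Cox model, Bradic, Fan and Jiang (2011) treat folded concave penalties and obtain normality for $q=o(n^{1/3})$. Zhang, Zhou and Ye (2022) study the unpenalized fit for Gaussian designs with $p$ proportional to $n$ and bounded signal strength. To our knowledge, no sharp limit on the model size of CoxBAR has been given.

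Least squares suggests that strong signals should remove any such limit. With an orthogonal design, broken adaptive ridge keeps every sufficiently large coefficient, and the bias disappears as the coefficient grows. We show that the partial likelihood behaves differently.

First, we prove a deterministic ceiling on the number of selected time-fixed covariates. Without censoring it equals $n/\lambda$. Second, we show that the ceiling is attained, by following the whole iteration from its ridge start. In uncensored standard Gaussian designs with $p=o(n)$ and signals of constant order, the default estimator is selection consistent for $q=(1-\epsilon)n/\ln n$. In no time-fixed design can it be selection consistent for $q\ge n/\ln n$. A separate construction attains the constant under censoring. Third, for time-fixed designs with $q=o(n/\ln^3n)$, we bound from below the likelihood lost relative to the oracle fit, again with a sharp constant.

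Section 2 states these results. Section 3 evaluates the ceiling for the data sizes used by Kawaguchi et al. (2017), and Section 4 discusses scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. The estimator

We observe $(\tilde T_i,\delta_i,x_i)$, $i=1,\dots,n$, where $\tilde T_i$ is a possibly right-censored survival time, $\delta_i$ is the event indicator and $x_i\in\mathbb R^p$ is a time-fixed covariate vector. Let $X$ be the design matrix, $D=\{i:\delta_i=1\}$, $d=|D|$ and $R_i=\{j:\tilde T_j\ge\tilde T_i\}$. The log-partial likelihood, in Breslow's form if there are ties, is
$$l_n(\beta)=\ell(X\beta),\qquad \ell(\eta)=\sum_{i\in D}\Big(\eta_i-\ln\sum_{j\in R_i}e^{\eta_j}\Big).$$
For $\xi,\lambda>0$, let $\hat\beta^{(0)}$ minimize $-2l_n(\beta)+\xi\|\beta\|^2$, and let $\hat\beta^{(k)}=g(\hat\beta^{(k-1)})$, where
$$g(b)=\arg\min_\beta\Big\{-2l_n(\beta)+\lambda\sum_j\beta_j^2/b_j^2\Big\}.$$
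Coordinates with $b_j=0$ are held at zero, and $\|\cdot\|$ is the Euclidean norm. The CoxBAR estimator is $\hat\beta=\lim_k\hat\beta^{(k)}$ when this limit exists.

Define $\Phi(\eta)=\eta^T\nabla\ell(\eta)$. The update $c=g(b)$ satisfies $\partial_jl_n(c)=\lambda c_j/b_j^2$ for $b_j\ne0$. In the limit this is the familiar fixed-point equation $\partial_jl_n(\hat\beta)=\lambda/\hat\beta_j$ for $\hat\beta_j\neq0$ (Kawaguchi et al., 2017). Summing over coordinates gives
$$\Phi(Xc)=\lambda\sum_{j:b_j\ne0}c_j^2/b_j^2,\qquad \Phi(X\hat\beta)=\lambda\|\hat\beta\|_0. \tag{1}$$

In probabilistic statements the subjects are independent and identically distributed. The survival time $T_i$ has hazard $h_0(t)\exp(x_i^T\beta_0)$, and censoring is independent of $T_i$ given $x_i$. The model may depend on $n$. The support of $\beta_0$ is $S$, its size is $q\ge1$, and $\mathbb R^S$ denotes the vectors that vanish outside $S$. We write "w.h.p." for "with probability tending to one".

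### 2.2. A ceiling on the model size

For $0<\omega\le1$, let $\phi(\omega)\ge1$ solve
$$(\phi-1)e^{\phi}=(1-\omega)/\omega .$$
Equivalently, $\phi(\omega)=1+W\{(1-\omega)/(e\omega)\}$.

**Theorem 2.1 (Ceiling).** *For every data set with $d\ge1$ and every $\eta\in\mathbb R^n$, we have $\Phi(\eta)<d\,\phi(d/n)$. Hence any limit of the CoxBAR iteration, from any starting value, satisfies*
$$\|\hat\beta\|_0<\frac{d\,\phi(d/n)}{\lambda}\le\frac n\lambda .$$

The theorem involves neither the dimension, the design nor the true coefficients, and the Cox model need not hold. CoxBAR always requires more than $\lambda/\phi(d/n)$ events per selected variable.

**Remark 2.1.** With time-dependent covariates, the inequality for $\Phi$ can be applied to one risk set at a time. This gives $\lambda\|\hat\beta\|_0<d\,\phi(1/n)\le d\ln n$ for $n\ge8$. The choice $\lambda=\ln n$ then selects fewer covariates than there are events.

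### 2.3. Selection consistency up to the ceiling

We use the following conditions.

- **(A1)** $p=o(n)$, $q/\ln n\to\infty$, and $a\le|\beta_{0j}|\le1/a$ for all $j\in S$ and a fixed $a>0$.
- **(A2)** The tuning parameters are nonrandom, with $\xi q=o(n)$, $\lambda=o(\sqrt n)$ and $\liminf\lambda/\ln p>1/2$.
- **(A3)** $x_i\sim N(0,I_p)$, and every failure is observed.

Under (A1), the default values $\xi=1$ and $\lambda=\ln n$ satisfy (A2). The variance of the true risk score diverges under (A1) and (A3), so theory for bounded risk scores does not apply. Let $\psi=\Gamma'/\Gamma$.

**Theorem 2.2 (Phase transition).** *Assume (A1)–(A3).*

*(a) The ridge start satisfies $\|\hat\beta^{(0)}-\beta_0\|_\infty=o_p(1)$.*

*(b) Suppose $\lambda q/n\to\rho\in[0,1)$. Then w.h.p. $\hat\beta$ exists and has support $S$. Moreover, $\max_{j\in S}|\hat\beta_j/\beta_{0j}-\theta_\rho|=o_p(1)$, where $\theta_\rho$ is the unique root in $(0,1]$ of*
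$$\theta\{\psi(1)-\psi(\theta)\}=\rho .$$

*(c) Suppose $\lambda\|\beta_0\|^2/(n\|\beta_0\|_\infty^2)\to\kappa>1$. Then $\limsup_k\|\hat\beta^{(k)}\|=o_p(1)$, and $\hat\beta$, when it exists, has $o_p(q)$ nonzero components. If also*
$$\kappa^{-1/2}+\limsup\,(2\ln p/\lambda)^{1/2}<2, \tag{2}$$
*then w.h.p. $\hat\beta$ exists and equals zero.*

When the signals have equal magnitude, $\kappa=\lim\lambda q/n$, so parts (b) and (c) meet at one. Condition (2) holds for $\lambda=\ln n$ when $\kappa\ge3$, and for $\lambda=2\ln n$ whenever $\kappa>1$. By part (a), thresholding the ridge start at $a/2$ recovers $S$ in all these cases. The failure is therefore produced by the reweighting.

The factor $\theta_\rho$ decreases from one to zero as $\rho$ increases from zero to one, and it does not depend on the sizes of the signals. At $\rho=\ln2$, CoxBAR finds the right model and halves every log hazard ratio.

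Theorem 2.2(b) shows that the ceiling is sharp without censoring. The next result covers all other event rates.

**Theorem 2.3 (Sharpness under censoring).** *Fix $\omega,\epsilon\in(0,1)$, and let $\xi=1$ and $\ln n\le\lambda=o(\sqrt n)$ be nonrandom. There are Cox models with event probability $\omega$, $p=2q$ and, for large $n$,*
$$q\ge(1-\epsilon)\,n\omega\,\phi(\omega)/\lambda ,$$
*in which w.h.p. $\hat\beta$ exists and has support $S$.*

### 2.4. Oracle equivalence

We measure the distance from the oracle fit by
$$\mathcal D_n=2\Big\{\sup_{\beta\in\mathbb R^S}l_n(\beta)-l_n(\hat\beta)\Big\}.$$
In regular problems this is approximately the squared distance between $\hat\beta$ and the oracle maximum partial likelihood estimator, in units of standard errors. We call CoxBAR *oracle equivalent* if it is selection consistent and $\mathcal D_n=o_p(1)$.

**Theorem 2.4 (Unavoidable shrinkage).**

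*(a) Let the time-fixed covariates, the coefficients and the censoring distribution be arbitrary, and suppose $q\ln^3n=o(n)$. For every $\epsilon>0$, w.h.p. any limit $\hat\beta$ with support $S$ satisfies*
$$\mathcal D_n\ge\min\Big\{(1-\epsilon)\frac{6}{\pi^2}\frac{\lambda^2q^2}{n},\ \frac n{\ln^3n}\Big\}.$$

*(b) Under (A1)–(A3) with $\lambda q/n\to0$,*
$$\mathcal D_n\le\{1+o_p(1)\}\frac{6}{\pi^2}\frac{\lambda^2q^2}{n}.$$

In the range of part (a), the condition $\lambda q=o(\sqrt n)$ is thus necessary for oracle equivalence in every design. It is sufficient under (A1)–(A3). The constant arises because a subject carries Fisher information at most $\pi^2/6$ about the scale of $\beta_0$, however large $\beta_0$ is.

## 3. Numerical examples

Table 1 evaluates Theorem 2.1 at the sample sizes and nominal event rates reported by Kawaguchi et al. (2017). No models were refitted.

**Table 1.** Approximate ceiling on the number of selected covariates for $\lambda=\ln n$.

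| Setting | $n$ | $p$ | $d/n$ | $\phi(d/n)$ | Ceiling |
|---|---:|---:|---:|---:|---:|
| Moderate simulation | 300 | 100 | 0.80 | 1.08 | 45 |
| Massive simulation | 200,000 | 20,000 | 0.05 | 2.52 | 2,070 |
| Pediatric trauma data | 210,555 | 125,952 | 0.02 | 3.13 | 1,080 |

Their fitted models lie well below these values. In a data set with the size and event rate of the trauma data, however, the default estimator cannot retain even one percent of the covariates, whatever their effects.

## 4. Discussion

With $\lambda=\ln n$ and time-fixed covariates, the best possible sparsity for selection consistency is $n\omega\phi(\omega)/\ln n$ at event rate $\omega$. For oracle equivalence it is $o(\sqrt n/\ln n)$, within the range of Theorem 2.4. Between these scales CoxBAR can select correctly while shrinking its estimates appreciably. An unpenalized refit of the selected model then removes the shrinkage.

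The impossibility results hold for arbitrary time-fixed designs. The matching examples use dense designs built from Gaussian vectors, with $p=o(n)$, and we do not claim that sparse binary designs attain the same constants. Theorem 2.4 compares CoxBAR with the oracle fit and makes no assertion about the limiting distribution of either. For signals of unequal size there is a gap between parts (b) and (c) of Theorem 2.2. Theorem 2.1 rules out exact recovery whenever $\lambda q\ge n$, but we have not determined how many signals survive within that gap.

## A. Supplementary Material

Constants $C$ may change from line to line. Let $w_i(\eta)$ be the probability vector on $R_i$ with entries $w_{ij}\propto e^{\eta_j}$. Define
$$\bar w(\eta)=\sum_{i\in D}w_i(\eta),\qquad r(\eta)=\nabla\ell(\eta)=\delta-\bar w(\eta),$$
$$H_\eta[h]=-h^T\nabla^2\ell(\eta)h=\sum_{i\in D}\operatorname{Var}_{w_i(\eta)}(h),$$
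$$B(\eta,\eta^*)=\ell(\eta^*)+r(\eta^*)^T(\eta-\eta^*)-\ell(\eta)=\sum_{i\in D}\mathrm{KL}\{w_i(\eta^*)\,\|\,w_i(\eta)\}.$$
The function $B$ is nonnegative and convex in its first argument.

Put $u=X\beta_0$, $\sigma=\|\beta_0\|$, $e_0=\beta_0/\sigma$ and $\Lambda_0(t)=\int_0^th_0$. The usual extreme-value representation of the Cox model is
$$y_i:=-\ln\Lambda_0(T_i)=u_i-\nu_i\quad\text{on }\{T_i<\infty\},$$
where the $e^{\nu_i}$ are independent standard exponential variables, independent of $X$. Thus $E\nu_i=\psi(1)$ and $\operatorname{Var}\nu_i=\psi'(1)=\pi^2/6$.

### A.1. Proof of Theorem 2.1

Let $\chi(x)=(1-x)e^x$, so that $\chi\le1$. For a nonempty set $A$ of subjects, put $\bar\eta_A=\sum_A\eta_je^{\eta_j}/\sum_Ae^{\eta_j}$. The derivative of $m\mapsto\sum_A\chi(\eta_j-m)$ is $\sum_A(\eta_j-m)e^{\eta_j-m}$, which has the sign of $\bar\eta_A-m$. Hence
$$N(A):=\max_m\sum_{j\in A}\chi(\eta_j-m)=\sum_{j\in A}\chi(\eta_j-\bar\eta_A)=\sum_{j\in A}e^{\eta_j-\bar\eta_A}>0 .$$
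Set $N(\emptyset)=0$. For $A'\subset A$, taking $m=\bar\eta_A$ in the definition of $N(A')$ gives
$$N(A)-N(A')\le\sum_{j\in A\setminus A'}\chi(\eta_j-\bar\eta_A).$$
Apply this to the nested risk sets at the successive distinct observed times, ending with the empty set. With $\phi_i=\eta_i-\bar\eta_{R_i}$, summation yields
$$0<\sum_{i=1}^n\chi(\phi_i)\le n-d+\sum_{i\in D}\chi(\phi_i). \tag{A.1}$$

Let $\phi=\phi(d/n)$. The function $\chi(x)+\phi e^\phi x$ has derivative $\phi e^\phi-xe^x$, so its global maximum is at $x=\phi$. Therefore
$$\chi(x)\le-\frac{n-d}{d}-\phi e^\phi(x-\phi)\qquad(x\in\mathbb R).$$
Since $\Phi(\eta)=\sum_{i\in D}\phi_i$, substitution in (A.1) gives $\Phi(\eta)<d\phi$. Also $\phi-1\le(n-d)/d$, so $d\phi\le n$. Equation (1) completes the proof. $\Box$

### A.2. Proof of Theorem 2.2

Lemmas A.1–A.3 reduce recovery to properties of the likelihood on the ray $\{\theta\beta_0:\theta>0\}$. Lemma A.4 verifies these properties for the Gaussian design, and Lemma A.5 is used for the collapse.

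To cover Theorem 2.3 as well, we consider designs
$$x_i=u_i\beta_0/\sigma^2+z_i,\qquad z_i\sim N(0,I_p-e_0e_0^T). \tag{A.2}$$
Here the $z_i$ are independent of each other and of $\mathcal F=\sigma(u,\tilde T,\delta)$. Condition (A3) is the case $u_i\sim N(0,\sigma^2)$; this splitting of a Gaussian design is standard (see Zhang et al., 2022).

Let $Z$ have rows $z_i^T$. In expressions such as $t\beta_0+v$ we always take $v\perp\beta_0$, so that $X(t\beta_0+v)=tu+Zv$. Since $p=o(n)$, the operator norm of $Z$ is at most $2\sqrt n$ w.h.p.

**Lemma A.1 (Uniform curvature).** *Assume (A.2) and $p=o(n)$. Let $\eta^*$ and $\zeta$ be $\mathcal F$-measurable vectors, and put $w_i^*=w_i(\eta^*)$. Suppose that $\sum_{i\in D}\|w_i^*\|^2=o_p(n)$ and that w.h.p.*
$$\|\bar w(\eta^*)\|^2\le Cn,\qquad\sum_{i\in D}\sum_{j,k}w_{ij}^*w_{ik}^*(\zeta_j-\zeta_k)^4\le Cn .$$
*For every $\epsilon>0$ there is $\epsilon'>0$ such that, w.h.p., for all $t$, $v$ and all $\eta$ with $B(\eta,\eta^*)\le\epsilon'n$,*
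$$H_\eta[t\zeta+Zv]\ge t^2H_{\eta^*}[\zeta]+d\|v\|^2-\epsilon n(t^2+\|v\|^2).$$

**Proof.** We use truncation, as in proofs of restricted strong convexity (Negahban et al., 2012). Assume $t^2+\|v\|^2=1$, and for $M>0$ define
$$Q(h)=\tfrac12\sum_{i\in D}\sum_{j,k}w_{ij}^*w_{ik}^*\min\{(h_j-h_k)^2,M^2\}.$$
We have $\operatorname{Var}_w(h)=\frac12\sum_{j,k}w_jw_k(h_j-h_k)^2$. Pinsker's inequality and the Cauchy–Schwarz inequality therefore give
$$H_\eta[h]\ge Q(h)-M^2\sum_{i\in D}\mathrm{TV}\{w_i(\eta),w_i^*\}\ge Q(h)-M^2n\sqrt{\epsilon'}.$$
Given $\mathcal F$, the vector $Zv$ is $N(0,\|v\|^2I_n)$. Since $\min(x^2,M^2)\ge x^2-x^4/M^2$,
$$E\{Q(t\zeta+Zv)\mid\mathcal F\}\ge t^2H_{\eta^*}[\zeta]+\|v\|^2\sum_{i\in D}(1-\|w_i^*\|^2)-Cn/M^2.$$

The partial derivatives of $Q$ are bounded by $2M\bar w_j(\eta^*)$, so $Q$ is $CM\sqrt n$-Lipschitz. By Gaussian concentration, a deviation of $\epsilon n/5$ below the mean has probability at most $e^{-c_0n}$, where $c_0=c_0(\epsilon,M)>0$. W.h.p. the map $(t,v)\mapsto Q(t\zeta+Zv)$ is $CMn$-Lipschitz. A net of the unit sphere with a small fixed mesh has $e^{O(p)}=e^{o(n)}$ points, so a union bound makes the estimate uniform. Choose $M$ large and then $\epsilon'$ small. $\Box$

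We require three properties on the ray. Limits are in probability and uniform for $\theta$ in compact subsets of $(0,\infty)$.

- **(R1)** $d/n\to\omega>0$, $u^Tr(\theta u)/n\to s(\theta)$ and $H_{\theta u}[u]/n\to J(\theta)$. Here $s$ is continuously differentiable, $s(1)=0$ and $J=-s'>0$.
- **(R2)** For each fixed $\theta$, with $w_i=w_i(\theta u)$, we have $\sum_{i\in D}\|w_i\|^2=o_p(n)$ and, w.h.p., $\sum_{i\in D}\sum_{j,k}w_{ij}w_{ik}(u_j-u_k)^4\le Cn$.
- **(R3)** $\|r(\theta u)\|^2/n\le\tau(\theta)+o_p(1)$, where $\tau$ is continuous and $\tau\le\omega$ on $(0,1]$.

For $\Delta=t\beta_0+v$, define $\|\Delta\|_{(\theta)}^2=J(\theta)t^2+\omega\|v\|^2$. For fixed values of $\theta$ these norms are equivalent, uniformly in $n$. Under (A1), $\|\Delta\|_\infty\le C\|\Delta\|_{(\theta)}$.

**Lemma A.2 (Localization).** *Assume (A1), (A.2) and (R1)–(R3). Fix $\theta>0$ and $\epsilon\in(0,1/2)$. For every sufficiently small $\epsilon'>0$, the convex set $\mathcal C=\{\beta:B(X\beta,\theta u)\le\epsilon'n\}$ has the following properties w.h.p.*

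*(a) For all $\beta\in\mathcal C$ and all $\Delta$,*
$$H_{X\beta}[X\Delta]\ge(1-\epsilon)n\|\Delta\|_{(\theta)}^2,\qquad B(X\beta,\theta u)\ge\tfrac n4\|\beta-\theta\beta_0\|_{(\theta)}^2 .$$

*(b) If $\gamma\ge0$, $4\gamma^2<\epsilon'$ and $B(Xc,\theta u)\le n\gamma\|c-\theta\beta_0\|_{(\theta)}$, then $\|c-\theta\beta_0\|_{(\theta)}\le4\gamma$ and $B(Xc,\theta u)\le4\gamma^2n$.*

**Proof.** The first inequality in (a) is Lemma A.1 with $\zeta=u$. Integration along a segment gives the second.

By convexity, the hypothesis of (b) holds at every point of the segment from $\theta\beta_0$ to $c$. By (a), every point of this segment that lies in $\mathcal C$ satisfies both conclusions. Since $4\gamma^2<\epsilon'$, continuity prevents the segment from leaving $\mathcal C$. $\Box$

**Lemma A.3 (Recovery).** *Assume (A1), (A2), (A.2) and (R1)–(R3).*

*(a) $\|\hat\beta^{(0)}-\beta_0\|_{(1)}=o_p(1)$.*

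*(b) Suppose $\lambda q/n\to\rho$. Suppose that $\theta s(\theta)=\rho$ has a largest root $\theta_*$ in $(0,1]$, and that $J(\theta_*)>\rho/\theta_*^2$. Then w.h.p. $\hat\beta$ exists and has support $S$, and*
$$\|\hat\beta-\theta_*\beta_0\|_{(\theta_*)}=o_p(1),\qquad B(X\hat\beta,\theta_*u)=o_p(n).$$

**Proof.** *Step 1: finitely many iterations.* For fixed $\theta$, independence and (R3) give $\|Z^Tr(\theta u)\|=O_p(\sqrt{np})=o_p(n)$. Also $\lambda\sqrt q=o(n)$.

Write $\hat\beta^{(0)}-\beta_0=t\beta_0+v$. Compare the ridge objective at $\hat\beta^{(0)}$ and $\beta_0$, and bound the penalty below by its tangent. This gives
$$B(X\hat\beta^{(0)},u)\le t\{u^Tr(u)-\xi\sigma^2\}+\|v\|\,\|Z^Tr(u)\|\le o_p(n)\|\hat\beta^{(0)}-\beta_0\|_{(1)} .$$
Lemma A.2(b) proves (a).

Now let $c=g(b)=\theta\beta_0+t\beta_0+v$, where $\min_{j\in S}|b_j|$ is bounded below by a positive constant. The same comparison gives, uniformly in such $b$,
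$$B(Xc,\theta u)\le t\Big\{u^Tr(\theta u)-\lambda\theta\sum_{j\in S}\frac{\beta_{0j}^2}{b_j^2}\Big\}+o_p(n)\|v\|. \tag{A.3}$$
Let $\theta_0=1$, and let $\theta_{k+1}$ solve $s(\theta)=\rho\theta/\theta_k^2$. If $\theta_k\in[\theta_*,1]$, the strictly decreasing function $s(\theta)-\rho\theta/\theta_k^2$ is nonnegative at $\theta_*$ and nonpositive at $\theta_k$. Thus $\theta_{k+1}\in[\theta_*,\theta_k]$, and $\theta_k\downarrow\theta_*$. Induction with (A.3) and Lemma A.2(b) shows that
$$\|\hat\beta^{(k)}-\theta_k\beta_0\|_{(\theta_*)}=o_p(1)\quad\text{for each fixed }k. \tag{A.4}$$

*Step 2: an oracle fixed point.* Write $\|\cdot\|_*=\|\cdot\|_{(\theta_*)}$. Choose $\mu$ and $\epsilon\in(0,1/2)$ with
$$\max\Big\{\frac{\rho}{\theta_*^2J(\theta_*)},\ \limsup\frac{\ln p}{2\lambda}\Big\}<\mu<(1-\epsilon)^3 .$$
Take $\mathcal C$ from Lemma A.2 at $\theta_*$, with $\epsilon'$ so small that $\beta_j/\beta_{0j}\ge(1-\epsilon)\theta_*$ for all $j\in S$ and $\beta\in\mathcal C$. For $\Delta=t\beta_0+v$,
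$$\lambda\sum_{j\in S}\frac{\Delta_j^2}{\beta_{0j}^2}\le\lambda\big(\sqrt q\,|t|+\|v\|/a\big)^2\le n\rho t^2+o(n)\|\Delta\|_*^2 . \tag{A.5}$$
By Lemma A.2(a) and (A.5), the function $l_n(\beta)-\lambda\sum_{j\in S}\ln|\beta_j|$ is strongly concave on the compact set $\mathcal C\cap\mathbb R^S$, with modulus of order $n$ in $\|\cdot\|_*$. Its gradient at $\theta_*\beta_0$ has dual norm $o_p(n)$. Its maximizer $\beta^\circ$ therefore satisfies $\|\beta^\circ-\theta_*\beta_0\|_*=o_p(1)$.

Comparing the values at these two points gives
$$B(X\beta^\circ,\theta_*u)\le\nabla l_n(\theta_*\beta_0)^T(\beta^\circ-\theta_*\beta_0)-\lambda\sum_{j\in S}\ln\frac{\beta_j^\circ}{\theta_*\beta_{0j}}=o_p(n).$$
So $\beta^\circ$ is a relative interior point, and $\partial_jl_n(\beta^\circ)=\lambda/\beta_j^\circ$ for $j\in S$. It is determined by the outcomes and the columns in $S$.

*Step 3: its residuals.* Let $\eta^\circ=X\beta^\circ$ and $r^\circ=r(\eta^\circ)$. We claim that
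$$\|r^\circ\|^2\le\{1+o_p(1)\}\,\omega n. \tag{A.6}$$
Let $G$ be the $n\times(q-1)$ matrix representing $Z$ on $\mathbb R^S\cap\beta_0^\perp$ in an orthonormal basis. It is standard Gaussian and independent of $\mathcal F$. Stationarity gives
$$\|G^Tr^\circ\|\le C\lambda\sqrt q=o(\sqrt{nq}),\qquad|u^Tr^\circ|\le C\lambda q=O(n). \tag{A.7}$$

Write $\beta^\circ=\theta^\circ\beta_0+v^\circ$. Let $\vartheta$ be the nearest point to $\theta^\circ$ in the grid of multiples of $1/n$ in $[\theta_*/2,2]$. Since $q\gg\ln n$, chi-square concentration gives $\|G^Tr(\theta u)\|\le\{1+o_p(1)\}\sqrt q\,\|r(\theta u)\|$ at all grid points simultaneously. By (R1), (R3) and (A.7),
$$B(\vartheta u,\eta^\circ)+B(\eta^\circ,\vartheta u)=\{r(\vartheta u)-r^\circ\}^T(\eta^\circ-\vartheta u)\le O_p(1)+\{1+o_p(1)\}\sqrt{\omega nq}\,\|v^\circ\|.$$
Both $B(\vartheta u,\theta_*u)$ and $B(\eta^\circ,\theta_*u)$ are $o_p(n)$. Lemma A.2(a), with arbitrarily small tolerance, therefore gives $B(\eta^\circ,\vartheta u)\ge\{1-o_p(1)\}\omega n\|v^\circ\|^2/2$. Subtracting and maximizing over $\|v^\circ\|$ yields
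$$B(\vartheta u,\eta^\circ)\le\{1+o_p(1)\}\,q/2. \tag{A.8}$$

Fix $\gamma>0$ and a grid point $\theta$, and condition on $\mathcal F$. Let $\mathcal K=\{r(\eta):B(\theta u,\eta)\le(1+\gamma)q/2\}$. For $x>0$ and $h\in\mathbb R^n$, the inequality $B(\theta u-xh,\eta)\ge0$ can be rewritten as
$$r(\eta)^Th\le r(\theta u)^Th+\{B(\theta u,\eta)+B(\theta u-xh,\theta u)\}/x .$$
For $h\sim N(0,I_n)$, Jensen's inequality gives
$$EB(\theta u-xh,\theta u)=\sum_{i\in D}E\ln\sum_jw_{ij}(\theta u)e^{-xh_j}\le dx^2/2.$$
Taking $x=\sqrt{q/d}$, we obtain
$$E\big(\sup_{r\in\mathcal K}r^Th\big)_+\le\|r(\theta u)\|+(1+\gamma/2)\sqrt{qd}.$$
Hence the set $\mathcal T=\{r/\|r\|:r\in\mathcal K,\ \|r\|\ge(1+\gamma)\sqrt d\}$ has Gaussian width
$$\operatorname{width}(\mathcal T):=E\sup_{r\in\mathcal T}r^Th\le\frac{1+\gamma/2}{1+\gamma}\sqrt q+C .$$

Gordon's (1988) theorem, combined with Gaussian concentration, states the following. If $G$ is an $n\times m$ standard Gaussian matrix and $\mathcal T$ is a fixed subset of the unit sphere, then
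$$\inf_{r\in\mathcal T}\|G^Tr\|\ge\sqrt{m-1}-\operatorname{width}(\mathcal T)-x$$
with probability at least $1-e^{-x^2/2}$.

Take $m=q-1$ and $x$ a small multiple of $\sqrt q$. Since $q\gg\ln n$, w.h.p. the infimum is at least $c_\gamma\sqrt q$ at every grid point, with $c_\gamma>0$. If $\|r^\circ\|\ge(1+\gamma)\sqrt d$, then (A.8) would give $\|G^Tr^\circ\|\ge c_\gamma\sqrt{qd}$, contradicting (A.7). This proves (A.6).

The columns outside $S$ are standard Gaussian and independent of $r^\circ$. Consequently
$$U^2:=\max_{j\notin S}\{\partial_jl_n(\beta^\circ)\}^2\le\{2+o_p(1)\}\,\omega n\ln p, \tag{A.9}$$
where $U=0$ if $p=q$.

*Step 4: contraction.* Fix a small $\gamma>0$. Let $\|b-\beta^\circ\|_*\le\gamma$ and $c=g(b)$. Then $b_j/\beta_{0j}\ge(1-\epsilon)\theta_*$ on $S$. At $\theta=\theta_*$, the braces in (A.3) equal $n\{O(\gamma)+o_p(1)\}$, so $c\in\mathcal C$ by Lemma A.2(b). Therefore
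$$(1-\epsilon)n\|c-\beta^\circ\|_*^2\le\sum_j(c_j-\beta_j^\circ)\{\partial_jl_n(\beta^\circ)-\partial_jl_n(c)\}.$$
Substitute $\partial_jl_n(c)=\lambda c_j/b_j^2$ and maximize each summand over $c_j$. For $j\in S$,
$$\lambda(c_j-\beta_j^\circ)\Big(\frac1{\beta_j^\circ}-\frac{c_j}{b_j^2}\Big)\le\frac\lambda4\Big(\frac1{b_j}+\frac1{\beta_j^\circ}\Big)^2(b_j-\beta_j^\circ)^2\le\frac{\lambda(b_j-\beta_j^\circ)^2}{(1-\epsilon)^2\theta_*^2\beta_{0j}^2}.$$
For $j\notin S$, the summand is at most $U^2b_j^2/(4\lambda)$, including when $b_j=0$. If $b-\beta^\circ=t\beta_0+v$, then $\sum_{j\notin S}b_j^2\le\|v\|^2$. Thus (A.5) and (A.9) give, w.h.p. and for all such $b$,
$$\|g(b)-\beta^\circ\|_*^2\le\mu(1-\epsilon)^{-3}\|b-\beta^\circ\|_*^2 .$$
The factor is less than one. By (A.4), w.h.p. the iterates enter this ball after a fixed number of steps. They then converge to $\beta^\circ$. $\Box$

**Lemma A.4 (The Gaussian ray).** *Under (A1) and (A3), properties (R1)–(R3) hold with*
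$$\omega=1,\qquad s(\theta)=\psi(1)-\psi(\theta),\qquad\tau(\theta)=\frac{\Gamma(1+2\theta)}{\Gamma(1+\theta)^2}-1 .$$

**Proof.** We have $\ln n\ll\sigma^2=o(n)$. Let $f$ be the $N(0,\sigma^2)$ density, and put $I=\{y:nf(y)\ge n^{0.1}\}=[-y_*,y_*]$. For large $n$, $\sigma\le y_*\le\sigma\sqrt{2\ln n}$, so $y_*/\sigma^2\to0$. Uniformly in $y\in I$,
$$f(y+x)/f(y)\to1\ \text{ for each }x,\qquad f(y+x)/f(y)\le e^{|x|y_*/\sigma^2}. \tag{A.10}$$

The density of $y_i$ is $\int f(y+x)\exp(x-e^x)\,dx$. By (A.10) it equals $\{1+o(1)\}f(y)$ on $I$. Outside $I$, bounding $\ln f$ by its tangent at $\pm y_*$ shows that the density is at most $2n^{-0.9}\exp\{-y_*(|y|-y_*)/\sigma^2\}$. Hence $P(y_i\notin I)\le4n^{-0.4}$.

Call subject $i$ *central* if $y_i\in I$. We work on the event that $-2\ln n\le\nu_j\le\ln(2\ln n)$ for all $j$, which holds w.h.p.

*Central subjects.* For integers $m\ge0$, let
$$A_m(y,\theta)=\sum_j1\{y_j\le y\}(u_j-y)^me^{\theta(u_j-y)}.$$
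By (A.10), uniformly on $I$, each summand has mean
$$\int f(y+x)x^m\exp(\theta x-e^x)\,dx=f(y)\{\Gamma^{(m)}(\theta)+o(1)\}.$$
Each of its absolute moments is $O\{f(y)\}$ for the same reason.

By Rosenthal's inequality with exponent 22, a deviation of $\epsilon nf(y)$ from the mean has probability $O[\{nf(y)\}^{-11}]=O(n^{-1.1})$. Apply this to the sum over $j\ne i$, conditionally on $y_i$, and take a union bound. The term $j=i$ is bounded by a power of $\ln n$. Thus
$$\max_{i\text{ central}}\Big|\frac{A_m(y_i,\theta)}{nf(y_i)}-\Gamma^{(m)}(\theta)\Big|=o_p(1). \tag{A.11}$$
The convergence is uniform on each compact interval $[\theta_-,\theta_+]\subset(0,\infty)$, because there $|\partial_\theta A_m|\le C\{A_0(y,\theta_-/2)+A_0(y,2\theta_+)\}$.

Under $w_i(\theta u)$, the variable $u_j-y_i$ therefore has mean $\psi(\theta)+o_p(1)$, variance $\psi'(\theta)+o_p(1)$ and bounded fourth moment. Also $\|w_i\|^2=A_0(y_i,2\theta)/A_0(y_i,\theta)^2\le Cn^{-0.1}$.

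*Other subjects.* For $j\in R_i$ we have $u_j-u_i\le4\ln n-(y_i-y_j)$ and $w_{ij}\le e^{\theta(u_j-u_i)}$. Separating the terms with $u_j-u_i<-C\ln n$ gives $\sum_jw_{ij}|u_j-u_i|^4\le C\ln^4n$. There are $O_p(n^{0.6})$ noncentral subjects, so their contributions to (R1) and (R2) are $o_p(n)$. Since
$$u^Tr(\theta u)=\sum_i\Big\{\nu_i-\sum_jw_{ij}(u_j-y_i)\Big\},$$
both properties follow.

*Residuals.* The entries of $\bar w$ sum to $n$, so $\|r\|^2=\|\bar w\|^2-n$. Split $\bar w=\bar w^{c}+\bar w^{o}$ into the sums of $w_i$ over central and other subjects.

Always $w_i^Tw_k\le1$, and $w_i^Tw_k\le n^{-2}$ when $|y_i-y_k|>C\ln n$. By the density bound, the expected number of noncentral pairs with $|y_i-y_k|\le C\ln n$ is $O(n^{0.7}\ln n)$. Hence $\|\bar w^o\|^2=o_p(n)$.

For central subjects with $y_k\le y_i$, (A.11) gives
$$w_i^Tw_k=\frac{e^{-\theta(y_i-y_k)}A_0(y_k,2\theta)}{A_0(y_i,\theta)A_0(y_k,\theta)}=\{1+o_p(1)\}\frac{\Gamma(2\theta)}{\Gamma(\theta)^2}\cdot\frac{e^{-\theta(y_i-y_k)}}{nf(y_i)}.$$
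Given $y_k$, sum the last factor over central $i$ with $y_i\ge y_k$. The terms are independent and bounded by $n^{-0.1}$, and the mean of the sum is at most $\{1+o(1)\}/\theta$. Bernstein's inequality bounds the sum by $1/\theta+o_p(1)$ for all $k$ simultaneously. Monotonicity makes this locally uniform in $\theta$. Therefore
$$\frac{\|\bar w^c\|^2}n\le\frac{2\Gamma(2\theta)}{\theta\,\Gamma(\theta)^2}+o_p(1)=\tau(\theta)+1+o_p(1).$$
Finally, $\tau$ is increasing because $\psi$ is, and $\tau(1)=1$. $\Box$

Write $F_n(\beta)=\Phi(X\beta)/n$, and for $\beta\ne0$ put $\cos^2\beta=(e_0^T\beta)^2/\|\beta\|^2$. Concavity of $t\mapsto l_n(t\beta)$ shows that
$$F_n(\beta)\ge0\ \Longrightarrow\ F_n(t\beta)\ge0\quad(0<t<1). \tag{A.12}$$

**Lemma A.5 (Alignment).** *Assume (A1) and (A3).*

*(a) For fixed $K$, uniformly over $\beta=\alpha e_0+v$ with $\|\beta\|\le K$,*
$$F_n(\beta)\le\min(|\alpha|,1)-\|v\|^2+o_p(1).$$

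*(b) Uniformly over all $\beta\ne0$, $F_n(\beta)\le\cos^2\beta+o_p(1)$.*

**Proof.** The sets $\{(x,y):x^T\beta\le t_1,\ y\le t_2\}$ form a Vapnik–Chervonenkis class of dimension $O(p)=o(n)$. Their empirical probabilities are therefore uniformly within $o_p(1)$ of their true probabilities. Also $\|n^{-1}\sum_ix_i\|\to0$ and $\|X\|_{\rm op}/\sqrt n\to1$ in probability. Passing to subsequences, we may assume that these convergences hold almost surely. It then suffices to treat an arbitrary sequence $\beta_n=\alpha_ne_0+v_n$ with $\alpha_n\to\alpha$ and $\|v_n\|\to\gamma$.

Put $\eta=X\beta_n$. Since $\sigma\to\infty$, the empirical law of $(\eta_j,y_j/\sigma)$ converges weakly to the law of $(\alpha\zeta+\gamma h,\zeta)$, where $\zeta$ and $h$ are independent standard normal variables. Let $m_n(x)$ be the $e^{\eta_j}$-weighted mean of $\eta_j$ over the $\lceil nx\rceil$ longest survivors. Then
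$$F_n(\beta_n)=o(1)-\int_0^1m_n(x)\,dx .$$
Under the limit law, the corresponding weighted mean is $\mu_\alpha(z_x)+\gamma^2$. Here $z_x$ is the normal $x$-quantile and
$$\mu_\alpha(z)=E(\alpha\zeta e^{\alpha\zeta};\zeta\le z)/E(e^{\alpha\zeta};\zeta\le z).$$

For each $m$, the function $t\mapsto(t-m)e^t$ is continuous and bounded below. Its integral is thus lower semicontinuous under weak convergence. Taking $m<\mu_\alpha(z_x)+\gamma^2$ gives $\liminf m_n(x)\ge\mu_\alpha(z_x)+\gamma^2$. Exponential weighting increases the mean, so $m_n(x)\ge-\|\eta\|/\sqrt{nx}\ge-2K/\sqrt x$. Fatou's lemma now yields
$$\limsup F_n(\beta_n)\le F(\alpha)-\gamma^2,\qquad F(\alpha)=E\{\alpha\zeta-\mu_\alpha(\zeta)\}.$$

Let $V$ be the uniform variable with $\zeta=z_V$. Since $\mu_\alpha(z)\ge\alpha E(\zeta\mid\zeta\le z)$ and $\operatorname{Var}(\ln V)=1$, we have $F(\alpha)\le\alpha E(\zeta\ln V)\le|\alpha|$.

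If $\alpha\le0$, then $\mu_\alpha(z)\ge\alpha z$ and $F(\alpha)\le0$. If $\alpha>0$, apply Theorem 2.1 to scores $\alpha\zeta_i$, where the $\zeta_i$ are independent standard normal variables and subjects fail in decreasing order of $\zeta_i$. The terms $\phi_i$ of $\Phi$ are nonnegative and exchangeable, so $E\phi_1\le1$. Also $\phi_1\to\alpha\zeta_1-\mu_\alpha(\zeta_1)$ almost surely. Fatou's lemma gives $F(\alpha)\le1$, which proves (a).

For (b), put $m=\min(|\alpha|,1)$ and $x=\cos^2\beta$. If $x>0$, then
$$x+\|v\|^2\ge x+m^2/x-m^2\ge2m-m^2\ge m .$$
If $x=0$, then $m=0$. So (a) implies (b) on bounded sets.

Fix $\epsilon>0$, let $K^2=2/\epsilon$, and suppose $\|\beta\|>K$. If $\cos^2\beta\ge1-\epsilon$, Theorem 2.1 gives $F_n(\beta)<\cos^2\beta+\epsilon$. Otherwise (a) gives $F_n(K\beta/\|\beta\|)\le-1+o_p(1)$, and (A.12) gives $F_n(\beta)<0$. $\Box$

**Proof of Theorem 2.2.** Part (a) follows from Lemmas A.3(a) and A.4.

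For (b), note that $\theta s(\theta)=1-\theta\{\psi(1+\theta)-\psi(1)\}$. This function has a strictly negative derivative, and it falls from one to zero on $(0,1]$. At $\theta_\rho$ the derivative equals $\rho/\theta_\rho-\theta_\rho J(\theta_\rho)$. Hence Lemma A.3(b) applies.

For (c), let $\kappa_n=\lambda/(n\|e_0\|_\infty^2)\to\kappa$, and let $c=g(b)$. By the Cauchy–Schwarz inequality and (1),
$$(e_0^Tc)^2\le\|e_0\|_\infty^2\|c\|_1^2\le\|e_0\|_\infty^2\|b\|^2\sum_{j:b_j\ne0}c_j^2/b_j^2=\|b\|^2F_n(c)/\kappa_n . \tag{A.13}$$
Fix $\epsilon\in(0,1)$ and suppose $\|c\|\ge\epsilon$. Since $F_n(c)\ge0$, (A.12) and Lemma A.5(a) at $\epsilon c/\|c\|$ give
$$\epsilon(\cos^2c)^{1/2}\ge\epsilon^2(1-\cos^2c)-o_p(1).$$
Thus w.h.p. $\cos^2c\ge\epsilon^2/4$, and Lemma A.5(b) gives $F_n(c)\le\{1+o_p(1)\}\cos^2c$. Then (A.13) becomes $\|c\|^2\le\{1+o_p(1)\}\|b\|^2/\kappa$. We conclude that w.h.p., for every $b$,
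$$\|g(b)\|\le\max(\epsilon,\ \kappa^{-1/4}\|b\|).$$
The iterates therefore enter the ball of radius $\epsilon$ and stay there. By (1) and Lemma A.5(a), a limit has at most $2\epsilon n/\lambda$ nonzero components. Since $n/\lambda\le q/\kappa_n$, the first assertions of (c) follow.

Now assume (2). At $\eta^*=0$, the entries of $\bar w$ are $\sum_{k=m}^n1/k$ for $m=1,\dots,n$. Their squares sum to $2n-\sum_{k\le n}1/k$, so $\|r(0)\|^2\le n$. Also $\sum_i\|w_i(0)\|^2=\sum_{k\le n}1/k$. With $\zeta=u/\sigma$, the fourth-moment sum in Lemma A.1 is at most $16\sum_j\bar w_j\zeta_j^4\le Cn$ w.h.p. So that lemma applies at zero.

Conditioning on $\mathcal F$ in (A.2) gives, w.h.p.,
$$U_0:=\|\nabla l_n(0)\|_\infty\le\|e_0\|_\infty\|\zeta\|\sqrt n+\sqrt{2n\ln p}=\sqrt{n\lambda}\,\{\kappa^{-1/2}+(2\ln p/\lambda)^{1/2}+o_p(1)\}.$$
By (2), w.h.p. $U_0^2/(4n\lambda)\le\mu$ for a fixed $\mu<1$.

Fix $\epsilon_1\in(0,1-\mu)$, and let $c=g(b)=\alpha e_0+v$ with $\|c\|\le\epsilon$. Since $l_n(c)\ge l_n(0)$, we have $B(Xc,0)\le r(0)^TXc\le2\epsilon n$. For small $\epsilon$, Lemma A.1 and the coordinatewise bound in Step 4 of Lemma A.3 give
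$$n\|v\|^2-\epsilon_1n\|c\|^2\le c^T\{\nabla l_n(0)-\nabla l_n(c)\}\le U_0^2\|b\|^2/(4\lambda).$$
Moreover, $\alpha^2\le2\epsilon\|b\|^2$ by (A.13) and Lemma A.5(a). Hence $(1-\epsilon_1)\|c\|^2\le(\mu+2\epsilon)\|b\|^2$. For small $\epsilon$, the iterates converge geometrically to zero. $\Box$

### A.3. Proof of Theorem 2.3

*Bounded risk scores.* Consider (A.2) with $u_i$ drawn from a fixed, bounded, nondegenerate law. Let $h_0=1$, and censor at the time $t_0$ for which $P(T_i\le t_0)=\omega$. Put $S_\theta(t)=E\exp(\theta u_1-te^{u_1})$ and $m_\theta=\partial_\theta\ln S_\theta$.

W.h.p. all risk sets have size of order $n$, so $w_{ij}\le C/n$ and (R2) holds. The uniform law of large numbers gives (R1), with
$$s(\theta)=\int_0^{t_0}\{m_1(t)-m_\theta(t)\}S_1(t)\,dt .$$
Here $J>0$ because $\partial_\theta m_\theta$ is the variance of a nondegenerate law.

The same law of large numbers gives $\bar w_j=e^{\theta u_j}K_\theta(\tilde T_j)+o_p(1)$ uniformly, where $K_\theta(t)=\int_0^tS_1/S_\theta$. Expanding the square, $\|r(\theta u)\|^2/n$ converges to
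$$\tau(\theta)=\omega-2\int_0^{t_0}K_\theta\Big(S_{1+\theta}-\frac{S_1S_{2\theta}}{S_\theta}\Big)dt .$$
Since $\ln S_\theta$ is convex in $\theta$, the integrand is nonnegative for $\theta\le1$. Thus (R3) holds.

*The extremal law.* Let $\phi=\phi(\omega)>1$. Let $\zeta$ equal zero with probability $1-\omega$. Otherwise let $\zeta=\phi+\phi\mathcal E/(\phi-1)$, where $\mathcal E$ is standard exponential. For $x\ge\phi$,
$$\begin{aligned}E\{(\zeta-x+\phi)e^\zeta;\zeta\le x\}&=(1-\omega)(\phi-x)+\omega\frac{\phi-1}\phi e^{\phi-1}\int_\phi^x(z-x+\phi)e^{z/\phi}dz\\&=(x-\phi)\{\omega(\phi-1)e^\phi-(1-\omega)\}=0 .\end{aligned}$$
So $m(x):=E(\zeta e^\zeta;\zeta\le x)/E(e^\zeta;\zeta\le x)$ equals $x-\phi$. Therefore $E\{\zeta-m(\zeta);\zeta>0\}=\omega\phi$.

Now condition $\mathcal E$ to be at most $M$, and redefine $\zeta$ and $m$ accordingly. Since $x-m(x)\ge0$, Fatou's lemma shows that the last expectation exceeds $(1-\epsilon/4)\omega\phi$ for a large fixed $M$.

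Give $u_i$ the law of $L\zeta$. Then $y/L=\zeta-\nu/L$, and
$$L^{-1}s(1/L)=E[\delta\{\zeta-\tilde m_L(y/L)\}],\qquad \tilde m_L(x)=\frac{E(\zeta e^\zeta;y/L\le x)}{E(e^\zeta;y/L\le x)}.$$
As $L\to\infty$, the event $\{y/L>1/2\}$ differs from $\{\zeta>0\}$ by vanishing probability. It is nested with $\{\delta=1\}$, which has probability $\omega=P(\zeta>0)$. Hence $P(\delta\ne1\{\zeta>0\})\to0$. Also $\tilde m_L\to m$ locally uniformly on $(0,\infty)$, where $\zeta$ has no atoms. By bounded convergence, $L^{-1}s(1/L)>(1-\epsilon/2)\omega\phi$ for a large fixed $L>1$.

The continuously differentiable function $\theta s(\theta)$ vanishes at one. By Sard's theorem it has a regular value $\rho$ strictly between $(1-\epsilon)\omega\phi$ and $(1-\epsilon/2)\omega\phi$. At the largest root $\theta_*$ of $\theta s(\theta)=\rho$ in $(0,1]$, the derivative is nonzero and hence negative. This says that $J(\theta_*)>\rho/\theta_*^2$.

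Take $q=\lfloor\rho n/\lambda\rfloor$, $p=2q$, and all nonzero coefficients equal to one. Then (A1) and (A2) hold, and Lemma A.3(b) finishes the proof. $\Box$

### A.4. Proof of Theorem 2.4

Part (a) rests on a bound for the information along rays.

**Lemma A.6 (Information about scale).** *Under the assumptions of Theorem 2.4(a), uniformly over $\beta\in\mathbb R^S$ with $l_n(\beta)\ge l_n(\beta_0)-n/\ln^3n$,*
$$H_{X\beta}[X\beta]\le\{1+o_p(1)\}\,n\pi^2/6 .$$

**Proof.** Condition on $X$ and write $w_i^0=w_i(u)$. Given the past and the time of the next failure, the failing subject is drawn from the corresponding vector $w^0_i$ (Cox, 1975).

*The true parameter.* Let $m_j(t)=\{u_j+\ln\Lambda_0(t)-\psi(1)\}^2$. Then $\operatorname{Var}_{w_i^0}(u)\le\sum_jw_{ij}^0m_j(T_i)$. Taken in time order, the terms $m_i(T_i)-\sum_jw_{ij}^0m_j(T_i)$, $i\in D$, are martingale differences. Their total variance is at most $nE\{\nu_1-\psi(1)\}^4$. Thus
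$$H_u[u]\le\sum_{i=1}^n\{\nu_i-\psi(1)\}^2+O_p(\sqrt n)=n\pi^2/6+O_p(\sqrt n). \tag{A.14}$$

*A Hellinger bound.* Put $h_i(\beta)=\|\sqrt{w_i(X\beta)}-\sqrt{w_i^0}\|$. We adapt the bracketing argument for likelihood ratios of Wong and Shen (1995).

Classify $\beta\in\mathbb R^S$ according to which of the inequalities
$$(x_k-x_j)^T\beta\le m/n\qquad(j,k\le n;\ m\in\mathbb Z,\ |m|\le\lceil3n\ln n\rceil)$$
it satisfies. A family of $N$ affine inequalities in $\mathbb R^q$ has at most $(N+1)^q$ patterns. So there are at most $n^{4q}$ classes for large $n$.

Let $\beta'$ be a fixed representative of the class of $\beta$. Corresponding differences of risk scores under $\beta$ and $\beta'$ are both above $3\ln n$, both at most $-3\ln n$, or within $1/n$ of each other. Since $1/w_{ij}=\sum_{k\in R_i}e^{\eta_k-\eta_j}$, the two sets of weights satisfy
$$w_{ij}\le\tilde w_{ij}:=(1+2/n)w_{ij}'+n^{-3},$$
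and likewise with $w$ and $w'$ exchanged. Hence $\sqrt{\tilde w_{ij}}\le(1+2/n)\sqrt{w_{ij}}+2n^{-3/2}$, and
$$\alpha_i:=\sum_{j\in R_i}(\tilde w_{ij}w_{ij}^0)^{1/2}\le1-h_i(\beta)^2/2+4/n .$$

For each class, $\prod_{i\in D}\alpha_i^{-1}(\tilde w_{ii}/w_{ii}^0)^{1/2}$ has mean one by successive conditioning. By Markov's inequality, all these products are at most $n^{5q}$ with probability at least $1-n^{-q}$. Taking logarithms gives, simultaneously for all $\beta\in\mathbb R^S$,
$$\sum_{i\in D}h_i(\beta)^2\le l_n(\beta_0)-l_n(\beta)+10q\ln n+8. \tag{A.15}$$
On the set in the lemma, the right side is at most $o(n/\ln^2n)$.

*Transfer to $\beta$.* For $\eta=X\beta$,
$$\operatorname{Var}_{w_i}(\eta)=\min_m\sum_jw_{ij}(\ln w_{ij}+m)^2.$$
For $w_i^0$ the minimizing $m$ is the entropy of $w_i^0$, which lies in $[0,\ln n]$. For such $m$, the function $x(2\ln x+m)$ is $C\ln n$-Lipschitz on $[1/n,1]$, and its absolute value is at most $C\ln n/n$ on $[0,1/n]$. Evaluating it at $\sqrt{w_{ij}}$ and $\sqrt{w_{ij}^0}$ and using the triangle inequality gives
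$$H_\eta[\eta]^{1/2}\le H_u[u]^{1/2}+C\ln n\,\Big[\Big\{\sum_{i\in D}h_i(\beta)^2\Big\}^{1/2}+1\Big].$$
Now apply (A.14) and (A.15). $\Box$

**Proof of Theorem 2.4.** (a) We may assume that $\epsilon<1$ and $\mathcal D_n\le n/\ln^3n$. Then $\hat\beta$ lies in the set of Lemma A.6. Let $\Psi(t)=l_n(t\hat\beta)$, so that $\Psi'(1)=\lambda q$ by (1).

For $t\ge1$, the point $t\hat\beta$ remains in that set as long as $\Psi$ is increasing. On this range, w.h.p.,
$$-\Psi''(t)=t^{-2}H_{tX\hat\beta}[tX\hat\beta]\le V:=\frac{n\pi^2}{6(1-\epsilon)} .$$
Thus $\Psi'(t)\ge\lambda q-V(t-1)$ for $1\le t\le1+\lambda q/V$. Integration gives $\mathcal D_n\ge\lambda^2q^2/V$.

(b) Here $\theta_*=1$. The supremum in $\mathcal D_n$ may be restricted to $\beta\in\mathbb R^S$ with $l_n(\beta)\ge l_n(\beta_0)$. Such $\beta$ satisfy
$$B(X\beta,u)\le\nabla l_n(\beta_0)^T(\beta-\beta_0)\le o_p(n)\|\beta-\beta_0\|_{(1)}.$$
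So $B(X\beta,u)=o_p(n)$ uniformly, by Lemma A.2(b). The same holds for $\hat\beta$, by Lemma A.3(b).

Write $\beta-\hat\beta=t\beta_0+v$. The fixed-point equation, Lemma A.2(a) with arbitrarily small tolerance, and $J(1)=\pi^2/6$ give
$$l_n(\beta)-l_n(\hat\beta)\le\{1+o_p(1)\}\lambda q|t|+C\lambda\sqrt q\,\|v\|-\{1-o_p(1)\}\frac n2\Big(\frac{\pi^2}6t^2+\|v\|^2\Big).$$
Maximizing over $t$ and $v$ yields
$$\mathcal D_n\le\{1+o_p(1)\}\frac{6\lambda^2q^2}{\pi^2n}+O_p\Big(\frac{\lambda^2q}n\Big).$$
The last term is of smaller order because $q\to\infty$. $\Box$
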